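\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\nbd}{\mathit{nbd}}
\newcommand{\Top}{\mathit{Top}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\wire}{\mathit{wire}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\parent}{\mathit{parent}}

\title{Limits of Local Reasoning for Parameterized Termination Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Local invariants relate $k$ processes at a time and may consult an arbitrary oracle for the network topology. They suffice to verify leader election on a ring. We determine how far they reach for termination detection. In our model, networks have bounded degree, and each application message is an atomic step of its sender and receiver. The detector may attach a tag to the message but cannot block it. We show that a topology admits a detector with tags of bounded size and a safe inductive invariant of bounded arity if and only if it excludes some shallow vortex grid as a minor. Without tags, the condition is bounded treewidth. Tags of $O(\log n)$ bits always suffice for $n$ processes, and $\Omega(\log n)$ bits are necessary on two-layer grids. The lower bounds hold for every detector in the model and every oracle, even with unbounded memory. The detectors for the two characterizations are finite-state and use a constant amount of topological advice per process.
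\end{abstract}

\section{Introduction}

Deductive proofs of parameterized protocols, such as those written in Ivy~\cite{ivy}, often rest on an invariant that constrains every $k$-tuple of processes. Ashmore, Gurfinkel and Trefler~\cite{agt} made these invariants more flexible. In their framework, topological predicates are supplied by an oracle and need no axioms, so any fact about the position of a tuple in the network is available. They verify leader election on a ring with $k=3$, and name other protocols and topologies as future work.

When no such invariant can be found, an engineer may raise $k$, add topological predicates, add ghost variables, or redesign the protocol. Known methods can show that a given program has no universal invariant over a given vocabulary~\cite{updr}. They do not say whether the other remedies would help.

We answer this question for a classical task. In \emph{termination detection}~\cite{ds,dfg}, active processes wake their neighbours by messages, and a detector must announce when all processes have become passive. The deciding resource turns out to be the \emph{tag}: the information, real or ghost, that the detector attaches to these messages. If tags have bounded size, then on some simple topologies all four remedies fail together.

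There are three contributions, all for bounded-degree networks and for the model of Sec.~\ref{sec:model}, in which messages are atomic two-party steps that cannot be blocked. First, Sec.~\ref{sec:lower} shows that local invariants require tags in the presence of large grid minors, unbounded tags in the presence of large shallow vortex minors, and $\Omega(\log h)$-bit tags in the presence of a $K_h$ minor. These bounds concern the existence of an invariant, so no better proof rule or oracle can overcome them. Second, Sec.~\ref{sec:upper} constructs detectors, using topological advice, which show that the first two obstructions are the only ones and that $O(\log n)$ bits always suffice. Third, Sec.~\ref{sec:example} applies the results to grids. On square grids, one bit is necessary and sufficient. After crossing edges are added along one side, no constant number of bits is enough.

\section{Preliminaries}\label{sec:prelim}

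\paragraph{Networks.}
A \emph{network} is a finite connected graph $G$ with $n\ge2$ vertices, called processes, and with degree at most a fixed $\Delta$. A \emph{topology} $\cC$ is a class of networks. The set $\nbd(p)$ consists of $p$ and its neighbours. For a set $U$ of processes, $\partial U$ is the set of their neighbours outside $U$. A \emph{state} assigns a local state to each process.

\paragraph{Local invariants.}
A set $I$ of states is \emph{$k$-local} if it is defined by a conjunction of conditions that each read at most $k$ processes. Equivalently, $I$ contains every state $R$ such that, for each set $X$ of at most $k$ processes, some state in $I$ agrees with $R$ on $X$.

The invariants of~\cite{agt} have the form
\begin{equation}\label{eq:inv}
\forall p_1,\dots,p_k\cdot\bigwedge_{\Top}\bigl(\Top(p_1,\dots,p_k)\Rightarrow\Inv_{\Top}(p_1,\dots,p_k)\bigr).
\end{equation}
Here $\Top$ ranges over finitely many topological predicates, and $\Inv_{\Top}$ speaks about the local states of $p_1,\dots,p_k$ and about background symbols. Once the network and the background interpretation are fixed, (\ref{eq:inv}) defines a $k$-local set.

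Conversely, suppose that all processes in all networks have the same finite set $S$ of local states. Then every family $(I_G)_{G\in\cC}$ of $k$-local sets has the form~(\ref{eq:inv}): for each $Y\subseteq S^k$, let $\Top_Y$ hold of the tuples on which $I_G$ projects to $Y$. Similarly, a process has only finitely many possible transition tables on its neighbourhood, and topological predicates can select one of them. So we may choose the tables separately for each network and still obtain a single first-order protocol in the sense of~\cite{agt}.

\paragraph{Graph minors.}
A graph $H$ is a \emph{minor} of $G$ if there are disjoint connected \emph{branch sets} $B(v)\subseteq V(G)$, for $v\in V(H)$, such that $B(u)$ and $B(v)$ are adjacent whenever $u$ and $v$ are.

Let $H_N$ be the following grid with $N$ rows and $4N$ columns. Rows are numbered upwards from $0$. Columns are grouped into $N$ \emph{blocks}, and block $x$ has the columns $x^1,x^2,x^3,x^4$ from left to right. In addition to the grid edges, each block has two \emph{crossing edges},
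\[
(x^1,0)(x^3,0)\qquad\text{and}\qquad(x^2,0)(x^4,0).
\]
Closing every row into a cycle gives the \emph{shallow vortex grid} of Thilikos and Wiederrecht~\cite{tw}. That graph is a minor of $H_{3N}$, since the rows can be closed by nested paths over the top. So a topology excludes some shallow vortex grid as a minor iff it excludes some $H_N$.

\paragraph{Cited results.}
We use four known facts.
\begin{description}
\item[F1] \cite{rs} A class of unbounded treewidth has all square grids as minors.
\item[F2] \cite[Theorem 7]{tw} For each $N$ there is an $a\ge1$ such that every graph with no $H_N$ minor has a tree decomposition of the following kind. Adjacent bags share at most $a$ vertices. Let $G_t$ be the graph induced on the bag of $t$, with its intersection with each adjacent bag made into a clique. Then $G_t-A_t$ has Euler genus at most $a$ for some set $A_t$ of at most $a$ of its vertices.
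\item[F3] (Product Ramsey theorem~\cite{grs}.) For all $a,b,r,s$ there is an $N_0$ with the following property. If the pairs $(A,B)$ of an $a$-subset and a $b$-subset of $\{1,\dots,N_0\}$ are coloured with $r$ colours, then there are $s$-sets $X,Y$ such that all pairs with $A\subseteq X$ and $B\subseteq Y$ have the same colour.
\item[F4] \cite{whitney} For a generic smooth closed plane curve, the rotation number plus the number of self-crossings is odd.
\end{description}

\section{Termination Detectors}\label{sec:model}

As in~\cite{dfg}, messages are delivered instantly.

\begin{definition}\label{def:det}
A \emph{detector with $q$ tags} on $G$ has a set $M$ of $q$ tags, a possibly infinite set of local states for each process, and a set of initial states. Every local state is \emph{active} or \emph{passive}, and some local states are \emph{announcing}. There are three kinds of steps.
\begin{itemize}
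\item A \emph{send} from $p$ to a neighbour $p'$ is enabled whenever $p$ is active. It replaces their local states $s,s'$ by the active states $\alpha(s,s')$ and $\beta(\tau(s),s')$, where $\tau(s)\in M$ is the tag. The functions $\alpha,\beta,\tau$ are total and may depend on $p$ and $p'$.
\item An \emph{idle} step of $p$ is enabled whenever $p$ is active. It reads and changes only the local state of $p$, which becomes passive.
\item \emph{Control} steps of $p$ are given by an arbitrary relation on the local states of $\nbd(p)$ that does not change which processes are active.
\end{itemize}
Some initial state must have an active process. From each reachable state without active processes, every maximal execution must reach a state in which some process announces.

A \emph{certificate} is a set of states that contains the initial states, is closed under steps, and has no state with both an announcing and an active process.
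\end{definition}

A certificate is thus a safe inductive invariant. Memory and control traffic are unrestricted, and all tables may depend on $G$. The case $q=1$ means that nothing is attached to messages. A protocol with $s$ local states whose sends update both ends arbitrarily needs at most $s$ tags.

Sends are enabled in unreachable states too. Equivalently, one could allow blocking and require the certificate to exclude it. Some such requirement is needed, since a protocol that locks each passive process is trivially safe.

Call $\cC$ \emph{$q$-certifiable} if there is a $k$ such that every network in $\cC$ has a detector with $q$ tags and a $k$-local certificate.

\begin{theorem}\label{thm:main}
Let $\cC$ be a topology of degree at most $\Delta$.
\begin{enumerate}
\item[(a)] $\cC$ is $1$-certifiable iff it has bounded treewidth.
\item[(b)] $\cC$ is $q$-certifiable for some $q$ iff it excludes some $H_N$ as a minor.
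\item[(c)] Every network has a detector with $n+1$ tags and a $k$-local certificate, where $k$ depends only on $\Delta$. If a network has a $K_h$ minor, with $h$ large enough in terms of $\Delta$, then every detector on it with $q$ tags and a $k$-local certificate satisfies $\max(k,q)>h^{1/13}$.
\end{enumerate}
In the positive cases of (a) and (b), the number of local states can be bounded over all of $\cC$.
\end{theorem}

The lower bounds apply to every inductive invariant of the form~(\ref{eq:inv}), and hence to those accepted by the sound proof rule of~\cite{agt}. The upper bounds in (a) and (b) give first-order protocols with inductive invariants of that form. We do not claim that these invariants pass the local verification conditions of~\cite{agt}.

\section{Lower Bounds}\label{sec:lower}

We show that a local certificate must admit ``ghosts'': cycles of active processes, each apparently woken by the previous one. A step of the detector destroys only a few ghosts, and the survivors create new ones. So some ghost is still present at the announcement.

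Throughout, fix a detector with $q$ tags on $G$, a $k$-local certificate $I$, and a minor $H$ of $G$.

\paragraph{Sources and feeders.}
For each edge of $H$, fix an edge of $G$ between the two branch sets. For every two edges at a vertex $v$, fix a path in $B(v)$ between their ends. Suppose that the first branch set of a path in $H$ contains an active process. To \emph{run} the path is to execute sends along the corresponding path of $G$, starting at that process and ending with the send on the last edge. Running a path preserves $I$.

Fix a state $R$, the \emph{background}. Suppose that a run passes $u,v,w$, finds $B(v)$ and $B(w)$ as they are in $R$, and has tag $\mu$ on $uv$. By Definition~\ref{def:det}, its tag on $vw$ is a function $\delta_{uvw}(\mu)$, and the local states it leaves in $B(v)$ depend only on $u,v,w,\mu$. Relative to $R$ we define three notions.
\begin{itemize}
\item A \emph{source} is a nonempty set $D\subseteq V(H)$ with a \emph{witness}: a state in $I$ that agrees with $R$ outside the branch sets of $D$ and has an active process in each of them.
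\item A \emph{tagged cycle} is a directed cycle $C$ of $H$ with tags $\lambda(e)$ such that $\lambda(vw)=\delta_{uvw}(\lambda(uv))$ for all consecutive $u,v,w$.
\item A \emph{feeder} for $C$ consists of a source $D$ disjoint from $C$ and a path $W$ starting in $D$. The path meets $C$ exactly in a final segment, which follows $C$ for at least one edge and omits some vertex of $C$. Running $W$ from the witness must put the tag $\lambda(e)$ on its last edge $e$. The \emph{footprint} of the feeder consists of $D$, the vertices of $W$, and the vertex of $C$ just before the common segment.
\end{itemize}

\begin{lemma}\label{lem:glue}
Let $C$ be a tagged cycle. If every set of at most $k$ vertices of $H$ is missed by the footprint of some feeder for $C$, then $V(C)$ is a source.
\end{lemma}
\begin{proof}
Define a state $R_C$ as follows. For consecutive $u,v,w$ on $C$, give $B(v)$ the local states left by a passage with incoming tag $\lambda(uv)$. Elsewhere, $R_C$ agrees with $R$. Every branch set of $C$ then has an active process, so it suffices to show that $R_C\in I$.

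A set $X$ of at most $k$ processes meets at most $k$ branch sets. Choose a feeder whose footprint misses the corresponding vertices. Run its path from its witness, and continue around $C$ to the vertex just before the common segment. The continuation finds every branch set as in $R$, so it carries the tags $\lambda$. The resulting state lies in $I$ and agrees with $R_C$ outside the branch sets of the footprint, hence on $X$. By locality, $R_C\in I$. \qed
\end{proof}

\begin{lemma}\label{lem:regen}
Let $E\ge1$. Take disjoint nonempty subsets of $V(H)$, called \emph{zones}, divided into two \emph{sides} of $E+\Delta+1$ zones each. Then the following cannot hold.
\begin{itemize}
\item[$(*)$] For every background, if $E$ zones of one side contain sources, then every zone of the other side contains a source.
\end{itemize}
\end{lemma}
\begin{proof}
Assume $(*)$. Since $G$ is connected, a state $R_0$ with all processes active is reachable. Let every process go idle, and then execute control steps until some process announces. This gives states $R_0,\dots,R_r$. We claim that for each $t$, all zones of some side contain sources for the background $R_t$.

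For $t=0$, every single vertex is a source, with witness $R_0$. The step from $R_t$ to $R_{t+1}$ involves at most $\Delta+1$ processes, so it misses the branch sets of at least $E$ of the sources. The same step can be executed from their witnesses. They are therefore sources for $R_{t+1}$, and $(*)$ gives the claim for $t+1$.

For $t=r$, choose a source whose branch sets miss the announcing process. Its witness lies in $I$ and has both an announcing and an active process, a contradiction. \qed
\end{proof}

Each of the next three proofs obtains a contradiction by establishing $(*)$. We are given a background, sources $D_1,\dots,D_E$ in different zones of one side, and a \emph{target} zone on the other side. We apply Lemma~\ref{lem:glue} to a cycle in the target.

\paragraph{Grids.}
Without tags, it is enough to find routes that overlap little.

\begin{theorem}\label{thm:grid}
If $q=1$, then the size of a square grid minor of $G$ is bounded in terms of $k$ and $\Delta$.
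\end{theorem}
\begin{proof}
Let $H$ be a large grid and $E=5k+1$. The zones are rectangles with two rows and $E+2$ columns, side by side along the bottom. Let $C$ be the boundary cycle of the target. The path $W_i$ goes straight up from $D_i$ to its own row above the zones, across, down to the $i$th inner vertex of the top side of $C$, and along one edge of $C$. All conditions on tags are trivial.

Each footprint has five parts: the source with the ascent, the row, the descent, and the two neighbours on $C$ of the point of arrival. Parts of the same kind are disjoint for different $i$. Thus $k$ vertices meet at most $5k<E$ footprints, and Lemma~\ref{lem:glue} gives $(*)$. \qed
\end{proof}

\paragraph{Shallow vortices.}
With tags, a grid need not contain any tagged cycle, because tags can count turns. The crossing edges let us build a cycle out of many identical curls, which defeats every finite count.

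\begin{theorem}\label{thm:vortex}
There is an $N$, depending only on $k,q,\Delta$, such that $H_N$ is not a minor of $G$.
\end{theorem}
\begin{proof}
Let $H=H_N$ with $N$ large. Put $E=6kq+1$ and $m=q!$. The zones are large rectangles made of whole blocks, side by side along the bottom, with $E$ further rows above them. We call the index of a block its \emph{abscissa}, and write $(x,h)$ for $(x^1,h)$.

\emph{Step 1: Uniform pieces.} We use three kinds of paths, each with a specified entering edge. All heights $h,h_t$ below are positive.
\begin{itemize}
\item A \emph{dip} has abscissae $a<x<y$ and a height $h$. It is entered from above at $(a,h)$. It goes right to $(x^2,h)$, down to $(x^2,0)$, along the crossing edge to $(x^4,0)$, right to $(y^1,0)$, along the crossing edge to $(y^3,0)$, and up to $(y^3,h)$.
\item A \emph{$j$-stair} has abscissae $y>a_1>\dots>a_j$ and heights $h<h_1<\dots<h_j$. It is entered from below at $(y^3,h)$. For $t=1,\dots,j$, it goes up to height $h_t$ and then left to $(a_t,h_t)$. This leftward segment is its $t$th \emph{tread}.
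\item An \emph{arch} is an $E$-stair followed by the descent to $(a_E,h)$.
\end{itemize}
Composing the maps $\delta$ gives each piece a \emph{transfer function} $M\to M$, from the tag on its entering edge to the tag on its last edge. There are only $q^q$ such functions. Apply F3 in the target $E+2$ times. We obtain any prescribed number of blocks and positive rows such that, among pieces with these abscissae and heights, all dips have the same transfer function, as do all arches, and all $j$-stairs for each $j\le E$. The zone size needed does not depend on the background.

The construction below uses finitely many rational abscissae and positive heights, whose number depends only on $k$ and $q$. We assign them to the chosen blocks and rows, preserving order. Let $f$ be the transfer function of a dip followed by an arch. Since $m\ge q$ and every cycle length of $f$ divides $m$, we have $f^{2m}=f^m$.

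\emph{Step 2: The cycle.} Put $a_j=-j/(2E)$ for $1\le j\le E$. For integers $o<z$, the \emph{coil from $o$ to $z$} consists of the dips with abscissae $x-\frac12,x,x+1$ and height $1$, for $x=o,\dots,z-1$. At each integer $y$ with $o<y<z$, consecutive dips are joined by the arch with
\[
\text{abscissae }\ y,\ y+a_1,\ \dots,\ y+a_E
\quad\text{and heights }\ 1,\ 1+\tfrac{1}{E+1},\ \dots,\ 1+\tfrac{E}{E+1}.
\]
The coil is a path. Indeed, the two dips that meet at block $y$ use different crossing edges. The first ascends column $y^3$, the second descends column $y^2$, and the arch between them passes above both. The coil lies below height $2$ and between abscissae $o-\frac12$ and $z$.

Let $C$ be the coil from $0$ to $m$, closed by the \emph{great arch} with abscissae $m,a_1,\dots,a_E$ and heights $1,3,4,\dots,E+2$. It is a cycle in which $m$ dips alternate with $m$ arches.

\emph{Step 3: The paths.} For $1\le i\le E$, put $o_i=i(m+3)$, $z_i=o_i+m+1$ and $\varepsilon_i=i/(4E^2)$. The path $W_i$ has four portions.
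\begin{enumerate}
\item It goes straight up from $D_i$ to the $i$th row above the zones, across to abscissa $z_i+1$ of the target, and down to row $0$.
\item It goes left to $(z_i^4,0)$, along the crossing edge to $(z_i^2,0)$, up to height $2$, left to abscissa $o_i-\frac12$, and down to height $1$.
\item It follows the coil from $o_i$ to $z_i$, which has $m+1$ dips and $m$ arches.
\item It follows the $i$-stair with abscissae $z_i,\,a_1+\varepsilon_i,\dots,a_{i-1}+\varepsilon_i,\,a_i$ and heights $1,\,3+\varepsilon_i,\dots,(i+1)+\varepsilon_i,\,i+2$.
\end{enumerate}
This is a path. The descent in portion 1 lies to the right of the later portions. Portion 2 uses the crossing edge of block $z_i$ that the coil does not use, and then passes above the coil and below the treads.

Portions 1--3 miss $C$. The points of $C$ higher than $j+2$ have abscissa at most $a_j$, for each $j\ge1$. Hence portion 4 stays above and to the right of the great arch until it joins the $i$th tread. So $W_i$ meets $C$ exactly in that tread.

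\emph{Step 4: The tags.} Run each $W_i$ from the witness of $D_i$, and record the tag with which it enters its coil. Some tag $\mu$ occurs for a set $J$ of at least $6k+1$ indices. Put $\nu=f^m(\mu)$. Give the tag $\nu$ to the edge entering the last dip of $C$, and propagate it around $C$. As $f^m(\nu)=\nu$, this makes $C$ a tagged cycle.

For $i\in J$, the run of $W_i$ finds its coil and its stair in the background state. It therefore enters its last dip with tag $f^m(\mu)=\nu$. From there, $W_i$ follows a dip and an $i$-stair. The cycle $C$ does the same from its edge tagged $\nu$, and the two stairs end in the same edge. By Step 1 they give that edge the same tag. So $(D_i,W_i)$ is a feeder.

\emph{Step 5: The footprints.} Each footprint is covered by six parts: the source with the ascent; the row above the zones; the vertices with abscissa in $[o_i-\frac12,z_i+1]$; the treads; the vertical segments at abscissae $a_j+\varepsilon_i$; and the vertex of $C$ before the $i$th tread. Parts of the same kind are disjoint for different $i$. So $k$ vertices meet at most $6k<|J|$ footprints, and Lemma~\ref{lem:glue} gives $(*)$. \qed
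\end{proof}

\paragraph{Cliques.}
A clique minor allows us to replace Ramsey's theorem by counting.

\begin{theorem}\label{thm:clique}
If $G$ has a $K_h$ minor and $h$ is large enough in terms of $\Delta$, then $\max(k,q)>h^{1/13}$.
\end{theorem}
\begin{proof}
Let $H=K_h$ and $x=\lfloor h^{1/13}\rfloor$, and suppose that $k,q\le x$. Put $E=x^5$ and $\ell=x^7$. Each zone consists of $\ell$ disjoint ordered pairs of vertices $v=(v^-,v^+)$, called \emph{stations}. The zones use at most $8x^{12}\le h$ vertices.

Form a digraph whose \emph{nodes} are the pairs $(v,\mu)$ of a station in the target and a tag. For $u\ne v$, draw an arc from $(u,\nu)$ to $(v,\mu)$ if the path $u^-u^+v^-v^+$ turns the tag $\nu$ on its first edge into $\mu$ on its last. There are at most $x\ell$ nodes, each with $\ell-1$ out-neighbours.

Fix a vertex $d_i\in D_i$ for each $i$. Let $Z_0$ contain $(v,\mu)$ if, for at least $x^4$ indices $i$, running $d_iv^-v^+$ from the witness of $D_i$ ends with the tag $\mu$. Every station occurs in $Z_0$. Obtain $Z_{j+1}$ from $Z_j$ by adding all nodes that have in-neighbours in $Z_j$ at $x^4$ or more stations. Fix a $j<4x$ with $|Z_{j+1}\setminus Z_j|\le\ell/4$.

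Call an arc \emph{lost} if it goes from $Z_j$ to a node outside $Z_{j+1}$. Each such node receives at most $x^5$ lost arcs, so there are at most $x^6\ell$ in total. Call a node of $Z_j$ \emph{good} if it emits at most $\ell/4$ lost arcs. All but at most $4x^6$ nodes of $Z_j$ are good. For large $x$ there are thus at least $\ell/4$ good nodes, and each has at least
\[
\ell-1-\ell/4-\ell/4-4x^6\ge\ell/4
\]
good out-neighbours.

Sample $3x$ cyclically ordered groups of $x^2$ nodes each, uniformly and independently. Two samples share a station with probability at most $9/(2x)$. A group misses a given set of $\ell/4$ nodes with probability at most $e^{-x/4}$. Since $9/(2x)+(3x^3+1)e^{-x/4}<1$ for large $x$, there is an outcome in which all stations differ, the first group has a good node, and every good sample has a good out-neighbour in the next group. Following these arcs gives a cycle in $Z_j$ through between $3x$ and $3x^3$ distinct stations. It defines a tagged cycle $C$ in the target.

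Let $X$ be a set of at most $k$ vertices. Some two consecutive stations $u,v$ of $C$ miss $X$. Starting from the node of the cycle at $v$, build a path backwards. From a node of $Z_t\setminus Z_{t-1}$, move to an in-neighbour in $Z_{t-1}$ whose station is not on $C$, misses $X$, and has not been used. This excludes at most $3x^3+5x<x^4$ stations, so it is possible. On reaching $Z_0$, choose one of the $x^4$ corresponding sources that misses $X$. The result is a feeder that meets $C$ in the edge $v^-v^+$ and whose footprint misses $X$. Lemma~\ref{lem:glue} gives $(*)$. \qed
\end{proof}

Together with F1, these theorems prove the negative parts of Theorem~\ref{thm:main}.

\section{Upper Bounds}\label{sec:upper}

We rule out ghosts in one piece of the network at a time. Within a piece, tags make cyclic explanations of activity inconsistent. A finished piece merely relays tags for the piece above it.

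\paragraph{Odometers.}
A \emph{circuit} of a graph $T$ is a cyclic sequence of distinct vertices $v_1,\dots,v_\ell$, with $\ell\ge2$, in which consecutive vertices are adjacent. An \emph{odometer} on $T$ with tag set $M$ is a family of maps $F_v:M\to M$ such that no circuit has tags $\mu_i$ with $\mu_i=F_{v_i}(\mu_{i-1})$ for all $i$ modulo $\ell$.

\begin{lemma}\label{lem:odo}
A graph $T$ of Euler genus at most $g$ and degree at most $d$ has an odometer with $2\cdot4^g(d^2+1)^2$ tags.
\end{lemma}
\begin{proof}
Let $A=\mathbb{Z}_4^g\times\mathbb{Z}_2$. We first give each walk $w,u,v$ a weight $\omega(w,u,v)\in A$ so that the weights around any circuit have nonzero sum.

After a disc is removed from a face, the surface is a disc with at most $g$ bands attached. Move the vertices into this disc, and let the edges traverse the bands in parallel strands. Draw the result in the plane, allowing bands to cross one another and to have a half twist. Mark a point of each edge inside the disc. For $w\ne v$, take the curve from the mark on $wu$ to the mark on $uv$, with the corner at $u$ rounded. Let $\omega(w,u,v)$ record how often this curve traverses each band, modulo $4$, and how often its tangent points in a fixed generic direction, modulo $2$.

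Suppose that a circuit of length at least $3$ traverses band $i$ exactly $n_i$ times. Its number of self-crossings is a sum of terms $n_in_j$, from crossings of bands, and terms $\binom{n_i}{2}$, from twists. If the first $g$ coordinates of its total weight vanish, every $n_i$ is divisible by $4$, and this number is even. By F4 the rotation number is odd, so the last coordinate is $1$. For circuits of length $2$, choose the remaining weights so that $\omega(v,u,v)+\omega(u,v,u)\ne0$ on each edge $uv$.

Now give the vertices \emph{names} from a set of size $d^2+1$, so that vertices within distance two have different names. A tag consists of two names and an element of $A$. Put
\[
F_v(y,z,a)=\bigl(z,\ \mathit{name}(v),\ a+\omega(w,u,v)\bigr),
\]
where $u$ is the neighbour of $v$ named $z$, and $w$ is the neighbour of $u$ named $y$. If there are no such vertices, add $0$. If $\mu_i=F_{v_i}(\mu_{i-1})$ around a circuit, then $\mu_i$ carries the names of $v_{i-1}$ and $v_i$. The weights of the circuit then sum to zero, which is impossible. \qed
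\end{proof}

\paragraph{Cells.}
A \emph{cell system} on $G$ is built recursively. The set $V(G)$ is a cell of depth $0$. Each cell $U$ has a nonempty \emph{core} $P_U\subseteq U$. The components of $G[U\setminus P_U]$ are its \emph{children}, and are cells of the next depth. The cores partition $V(G)$, and the depth of a process is that of the cell whose core contains it. Every child $U'$ of $U$ satisfies $\partial U'\subseteq P_U\cup\partial U$.

The \emph{torso} $T_U$ is the graph on $P_U$ that joins two processes if they are adjacent in $G$ or both lie in $\partial U'$ for some child $U'$. The \emph{width} of the system is $\max_U|\partial U|$. If the width is at most $c$, where $c\ge1$, then torsos have degree at most $c\Delta$.

\begin{lemma}\label{lem:det}
Suppose that $G$ has a cell system of width at most $c$ in which every torso has an odometer with tag set $M$. Then $G$ has a detector with tag set $M$, at most $\gamma|M|$ local states, and a $\gamma$-local certificate, where $\gamma$ depends only on $c$ and $\Delta$. Any set of processes may be active initially.
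\end{lemma}
\begin{proof}
\emph{The protocol.} Each process $v$ holds a bit $\wire(v)$ and a register $\reg(v)\in M\cup\{\bot\}$. It is \emph{clean} if $\reg(v)=\bot$, and \emph{dirty} otherwise. A message carries the register of its sender, or a fixed tag if the sender is clean. When a clean $v$ receives $\mu$, it stores $\mu$ if $\wire(v)$ is set, and $F_v(\mu)$ otherwise. A dirty receiver keeps its register.

A controller, implemented below, repeats the following round. Each operation on a single process is atomic.
\begin{enumerate}
\item For every $v$: check that $v$ is passive, make it clean, and clear $\wire(v)$.
\item For $d=n-1,\dots,0$:
\begin{enumerate}
\item for every $v$ of depth $d$, check that $v$ is clean;
\item for every $v$ of depth $d$, set $\wire(v)$.
\end{enumerate}
\end{enumerate}
After the first round in which no check fails, it announces and halts. A round that starts after termination passes all checks, so termination is always announced.

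\emph{The assertions.} Call a process \emph{pending} until its check in 2(a). As long as no check of the current round has failed, we assert the following.
\begin{description}
\item[A] Every process already treated in step 1 is dirty if it is active, and its wire bit has the value that the controller last gave it.
\item[B] Let $U$ be a cell for whose depth 2(a) is complete. If some $x\in U$ is dirty, then some $u\in\partial U$ is dirty.
\end{description}
During 2(a) for depth $d$, we also assert two properties of each cell $U$ of depth $d$.
\begin{description}
\item[C] For every dirty $x$ in a child $U'$, some dirty $u\in\partial U'$ is pending or satisfies $\reg(x)=\reg(u)$.
\item[D] For every dirty $v\in P_U$ that is not pending, there is a dirty $u$, either in $\partial U$ or adjacent to $v$ in $T_U$, that is pending or satisfies $\reg(v)=F_v(\reg(u))$.
\end{description}
Call such a $u$ a \emph{cause}. Note that all of $\partial U$ is pending at this stage.

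Consider a send from $p$ to $p'$. It preserves A. After step 1, $p$ is dirty by A, and dirty registers do not change. So existing causes persist, and we need only consider a clean $p'$. Assertion B is preserved because $p'\in U$ implies $p\in U\cup\partial U$. If $p'$ lies in a child $U'$, then its wire bit is set and it copies $\reg(p)$. Its cause for C is $p$ if $p\in\partial U'$, and the cause of $p$ otherwise. If $p'\in P_U$, it stores $F_{p'}(\reg(p))$. When $p\in P_U\cup\partial U$, the process $p$ is a cause for D. Otherwise $p$ lies in a child $U'$ with $p'\in\partial U'$. The cause $u\in\partial U'$ of $p$ was already dirty, so $u\ne p'$. Hence $u$ lies in $\partial U$ or is adjacent to $p'$ in $T_U$, and it is a cause for $p'$.

Idle steps and the operations in 1 and 2(b) clearly preserve the assertions. A successful check in 2(a) concerns a clean process, which neither needs a cause nor is one. At the start of 2(a), C follows from B for the children, and D is vacuous.

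It remains to derive B for $U$ at the end of 2(a). Suppose that $\partial U$ is clean. By D, each dirty $v\in P_U$ has a dirty neighbour $u$ in $T_U$ with $\reg(v)=F_v(\reg(u))$. Following these neighbours would give a circuit that contradicts the odometer. So $P_U$ is clean, and by C so are the children. This proves B. For the cell $V(G)$, whose boundary is empty, A and B say that no process is active.

\emph{The controller.} Let $p_0,\dots,p_{2n-2}$ be a closed walk around a spanning tree. Use it as a tape, storing square $i$ at $p_i$. Each process stores at most $\Delta+1$ squares, and a move of the head is a control step.

The controller needs the depths, which can be encoded in constant space per process. The depths of two adjacent processes differ by the number of cells that contain exactly one of them. There are at most $n$ cells, and at most $c\Delta$ edges leave each. Hence
\[
\sum_i|\mathit{depth}(p_{i+1})-\mathit{depth}(p_i)|\le2c\Delta n.
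\]
So the depth of $p_0$ and the signed differences, written in unary, form a word of length $O(n)$. Place this word on the tape as read-only advice, with a constant number of letters per square. Also mark the ends of the tape and the first occurrence of each process.

A deterministic machine with one head and a fixed number of counters of range $O(n)$ can now compute $\mathit{depth}(p_i)$ by summation, and so execute a round. Store each counter in unary, on a track of the form $1^*0^*$ with a constant number of symbols per square. On one more track, the square of the head holds the control state, and every other square records on which side the head is. The control state includes a flag for failed checks, which is consulted only at the end of the round. An unsuccessful round returns the machine to its initial configuration. Apart from the flag, a round is thus a fixed sequence of distinct configurations.

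\emph{The certificate.} Let $I$ consist of the states in which the tracks have the stated forms, the machine is in a configuration of the round or has halted with its flag clear, and the assertions for that configuration hold if the flag is clear. We have shown that $I$ is a certificate.

The forms of the tracks are conditions on adjacent squares and on the two ends. Given these forms, a bounded number of processes determine the configuration: the one holding the head, and those holding the last $1$ and the first $0$ of each counter. Each instance of A--D reads at most $1+c+c\Delta$ further processes. Thus $I$ is $\gamma$-local for some $\gamma=\gamma(c,\Delta)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Only the positive parts remain. For (b), take the decomposition given by F2 and root it. Let $\sigma_t$ be the intersection of the bag of $t$ with that of its parent, or the empty set at the root. Let $V_t$ be the union of the bags in the subtree of $t$, minus $\sigma_t$.

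Starting at the root, split each component of $G[V_t]$ as follows. While a cell meets $A_t$, take one of its vertices in $A_t$ as its core. Once a cell misses $A_t$, take its intersection with the bag of $t$ as its core, if this is nonempty. The cells that remain miss the bag of $t$ and have their boundaries inside it. Each is therefore a component of $G[V_{t'}]$ for a child $t'$ of $t$, and we continue there.

A cell whose core is chosen at $t$ has its boundary in $\sigma_t\cup A_t$, so the width is at most $2a$. Its torso is a single vertex or a subgraph of $G_t-A_t$, because in the second case two core vertices adjacent to the same child lie in a common $\sigma_{t'}$. Lemmas~\ref{lem:odo} and~\ref{lem:det} now give (b).

For (a), use a tree decomposition of bounded width and let $A_t$ be the whole bag. Every torso is then a single vertex, which has an odometer with one tag. For (c), use a single cell with core $V(G)$, the tags $\mathbb{Z}_{n+1}$, and $F_v(\mu)=\mu+1$. \qed
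\end{proof}

\section{Example: Three Grids}\label{sec:example}

\paragraph{Square grids.}
In our model, the detector of Dijkstra and Scholten~\cite{ds} works as follows. Initially only a root $r$ is active, and all other processes are disengaged. A disengaged process that receives a message becomes engaged and records the sender as its parent. A passive engaged process without children disengages. The root announces when it is passive and has no children.

This protocol uses no tags. By Theorem~\ref{thm:grid}, it has no safe inductive invariant of the form~(\ref{eq:inv}) on square grids, whatever the arity and the topological predicates.

One bit repairs this on every planar network. Take the weights $\omega\in\mathbb{Z}_2$ from the proof of Lemma~\ref{lem:odo} with $g=0$. A process that becomes engaged stores the incoming tag as its bit. An engaged process $u\ne r$ sends $v$ the tag $\bit(u)+\omega(\parent(u),u,v)$, and all other tags are $0$. Consider these conditions:
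\begin{itemize}
\item every active process other than $r$ is engaged;
\item if $v$ is engaged with parent $u\ne r$, then $u$ is engaged and $\bit(v)=\bit(u)+\omega(\parent(u),u,v)$;
\item if $r$ announces, then no process is active.
\end{itemize}
The first two are inductive, because a process keeps its parent and its bit while it has children. The second excludes circuits of parent pointers. Hence nobody is engaged when the root has no children, which makes the third inductive as well. This is a $2$-local certificate.

\paragraph{Grids with one crossed side.}
The graphs $H_N$ have degree at most four and differ from grids only in their bottom row. By Theorem~\ref{thm:vortex}, no family of detectors on them has both bounded tags and certificates of bounded arity.

\paragraph{Two-layer grids.}
The $\ell\times\ell\times2$ grid has $n=2\ell^2$ processes and a $K_\ell$ minor: the $i$th branch set is row $i$ of one layer together with column $i$ of the other. For large $n$, Theorem~\ref{thm:clique} shows that even arity $(n/2)^{1/26}$ requires tags of more than $\frac1{26}\log_2(n/2)$ bits. By Theorem~\ref{thm:main}(c), constant arity and $\lceil\log_2(n+1)\rceil$ bits suffice.

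\section{Related Work}

The framework of~\cite{agt} builds on the compositional reasoning of Namjoshi and Trefler~\cite{nt}. The closure property that defines $k$-local sets also underlies view abstraction~\cite{views}. Hoenicke, Majumdar and Podelski~\cite{hmp} show that thread-modular proofs form a strict hierarchy in $k$. Karbyshev et al.~\cite{updr} use abstract traces to show that a given program has no universal invariant. Our lower bounds also construct spurious traces, but they cover all detectors in the model and all topological vocabularies at once. We know of no earlier result of this kind for termination detection.

The classical lower bound for this task, due to Chandy and Misra~\cite{cm}, counts control messages, which are free here. In local certification, acyclicity is proved with distance labels, and matching logarithmic bounds follow by cutting and pasting networks~\cite{kkp,gs}. The counter in Theorem~\ref{thm:main}(c) is this distance label. Those lower bounds do not carry over directly, since our conditions know the entire network and can compare distant processes.

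Tagged cycles in complete digraphs are known as rainbow or fixed-point cycles~\cite{rainbow,bbk}. In Theorem~\ref{thm:clique}, the pairing of branch sets follows Alon and Krivelevich~\cite{ak}, and the random selection adapts an argument of Akrami et al.~\cite{akrami}. One cycle does not suffice for our purpose: it must also have feeders that avoid any $k$ vertices, and it must be regenerated as the detector runs.

Counting crossings in a plane drawing of a surface, as in Lemma~\ref{lem:odo}, is a technique from the theory of Pfaffian orientations~\cite{tesler}. Reinhardt~\cite{reinhardt} earlier used planarity to recognize connected pictures with finitely many labels. The structure theorem F2 was proved to identify the minor-closed classes on which perfect matchings can be counted efficiently~\cite{tw}. Theorem~\ref{thm:main}(b) finds the same boundary for local invariants.

\section{Conclusion}

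For termination detection with atomic, unblockable messages on bounded-degree networks, the reach of local invariants is determined by graph minors. Bounded treewidth characterizes verification without tags, and excluding a shallow vortex grid characterizes verification with bounded tags. Beyond that boundary, extra memory and stronger topological oracles do not help.

Three questions are left open. Our lower bound on $H_N$ comes from Ramsey's theorem, and the true growth of the tag size there is unknown. We have not determined which topologies admit certificates that also pass the local verification conditions of~\cite{agt}. Finally, the lower bounds use the fact that a send involves only two processes, and the boundary may move if a send can inspect a whole neighbourhood.

\end{document}
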